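# ON RECOVERING SOLUTIONS OF VARIATIONAL INEQUALITIES FROM NORMALIZED PROJECTION ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The normalized projection method for a monotone variational inequality uses only the directions of the operator. We ask whether its iterates still determine a solution, and how accurately. Their Cesàro averages can converge to a wrong point, even for an affine operator in $\mathbb R^3$. We show that in a Hilbert space other weights can be computed from the directions. If the iterates and operator values are bounded, $\sum\alpha_n=\infty$ and $\alpha_n\to0$, all weak accumulation points of the new averages are solutions. For bounded operators on bounded sets and stepsizes $\alpha_n=Dn^{-\theta}$, where $D$ bounds the diameter and $0<\theta<1$, we obtain after $m$ steps a gap $O(m^{-\kappa}\log m)$ with $\kappa=\min\{\theta/2,1-\theta\}$. In infinite dimension, no rule that sees only the iterates and directions has a better worst-case exponent. For these stepsizes the best exponent is therefore $1/3$, whereas $1/2$ is attainable when the norms are known. Restarts on shrinking balls restore the exponent $1/2$, up to a logarithm, from directions alone.

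*Mathematics Subject Classification*: 47H05, 47J25, 90C33, 90C60.

*Key words and phrases*: Variational inequality, monotone operator, normalized projection method, Cesàro averages, Chebyshev centre, lower bound.

## 1. Introduction

Let $\Omega$ be a nonempty closed convex subset of a real Hilbert space $H$. The problem considered here is to find $x^*\in\Omega$ such that

$$\langle w,y-x^*\rangle\ge0\qquad\text{for all } y\in\Omega,\ w\in Ay. \tag{1.1}$$

Its solution set is denoted by $M$. The error of a point $x\in\Omega$ is measured by the gap

$$\Gamma(x)=\sup\{\langle w,x-y\rangle:\ y\in\Omega,\ w\in Ay\},$$

which is nonnegative and vanishes exactly on $M$. We always assume that

(i) $A$ is monotone, possibly multivalued, with nonempty values on $\Omega$.

For estimates of $\Gamma$ we also assume that

(ii) $\|w\|\le G$ for all $y\in\Omega$ and $w\in Ay$;

(iii) the diameter of $\Omega$ is at most $D$.

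No continuity of $A$ is required. The normalized projection method starts from $x^1\in\Omega$ and sets

$$x^{n+1}=P_\Omega[x^n-\alpha_ne^n],\qquad e^n=\frac{u^n}{\|u^n\|},\quad u^n\in Ax^n, \tag{1.2}$$

where $P_\Omega$ is the metric projection. If $u^n=0$, then $x^n\in M$, so we exclude this case. The stepsizes are fixed in advance, typically with

$$\alpha_n>0,\qquad \alpha_n\to0,\qquad \sum\alpha_n=\infty. \tag{1.3}$$

For a window of indices $k\le n\le m$ we write

$$\alpha=\max_{k\le n\le m}\alpha_n,\qquad \sigma=\sum_{n=k}^m\alpha_n .$$

The iterates may circle around $M$ forever. The classical remedy, going back to Bruck [5], is to average them with the weights $\alpha_n/\|u^n\|$. Over the window this gives a point with

$$\Gamma\le\frac{GD}{2}\Big(\frac{\alpha}{D}+\frac D\sigma\Big), \tag{1.4}$$

which is of order $m^{-1/2}$ for suitable stepsizes. These weights require the norms that (1.2) discards.

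Alber [2] studied (1.2), and its extension to Banach spaces, with the Cesàro averages

$$v^m=\Big(\sum_{n=1}^m\alpha_n\Big)^{-1}\sum_{n=1}^m\alpha_nx^n .$$

With this choice neither the iteration nor the output involves $\|u^n\|$. The choice works for convex minimization, and Theorem 4.2 of [2] asserts that it works for all bounded monotone operators. Example 2.1 below shows that this assertion is false.

Methods that use only directions have recently been developed by Scheinberg and Xiong [12] and by Richtárik and Mahran [11]. Both papers rely on the level sets of an objective or of a preference relation, which a general monotone operator does not have. We know of no corresponding result for general nonsmooth monotone operators.

This leaves a natural question. *Can a solution of (1.1) be recovered from the vectors $x^n$ and $e^n$ by any rule at all, and how much accuracy is lost with the norms?*

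We show that recovery is possible, and that essentially the term $\alpha/D$ in (1.4) must be replaced by its square root. Section 2 defines weights through a linear program in the observed data. In Section 3 we prove that the resulting average has gap $O(GD\gamma\log(1/\gamma))$ whenever

$$\gamma=\max\{\sqrt{\alpha/D},\ D/\sigma\}\le1/2 .$$

This repairs Theorem 4.2 of [2] in Hilbert spaces. In Section 4 we construct two operators that produce the same data but have no common good approximate solution. For power stepsizes in infinite dimension the two bounds agree up to the logarithm. The best exponent is $1/3$, reached at $\alpha_n=Dn^{-2/3}$. Section 5 shows that the usual choice $\alpha_n=Dn^{-1/2}$ has exact order $m^{-1/4}$. It also shows that the loss in the exponent disappears if the feasible set may be changed during the run.

Below, $C$ denotes absolute constants, not necessarily the same at each occurrence.

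## 2. Calibrated Averages and Their Properties

We first show why the weights $\alpha_n$ have to be changed.

**Example 2.1.** In $\mathbb R^3$ take

$$\Omega=\{x:\ x_1^2+x_2^2\le1,\ x_3=0\},\qquad Ax=(x_2-x_3,\ -x_1,\ 1+x_1).$$

The linear part of $A$ is skew-symmetric, so $A$ is monotone. On $\Omega$ we have $\langle Ay,x-y\rangle=y_2x_1-y_1x_2$. Hence $\Gamma(x)=\|x\|$ and $M=\{0\}$.

Start from $x^1=(1,0,0)$ with any stepsizes (1.3). Then $x^n=(\cos\varphi_n,\sin\varphi_n,0)$, where

$$\varphi_{n+1}=\varphi_n+\arctan\frac{\alpha_n}{h(\varphi_n)},\qquad h(\varphi)=\sqrt{1+(1+\cos\varphi)^2}.$$

Thus $\alpha_n=(1+o(1))h(\varphi_n)(\varphi_{n+1}-\varphi_n)$ and $\varphi_n\to\infty$. By comparison with Riemann sums,

$$v^m\to\Big(\int_0^{2\pi}h(\varphi)\cos\varphi\,d\varphi\Big/\int_0^{2\pi}h(\varphi)\,d\varphi,\ 0,\ 0\Big).$$

The first coordinate is positive because $h$ is a strictly increasing function of $\cos\varphi$. So the limit is not a solution.

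In the proof of Theorem 4.2 of [2], the norm in $\langle u^n,x^n-y\rangle/\|u^n\|$ is replaced by an upper bound, although the numerator may be negative. For minimization the corresponding numerators $f(x^n)-\min_\Omega f$ are nonnegative, and that step is legitimate.

Monotonicity does leave some information about the norms in the data. Fix a window and put

$$a_{nj}=\langle e^n,x^n-x^j\rangle,\qquad k\le n,j\le m .$$

**Definition 2.2.** *A vector $g=(g_k,\dots,g_m)$ with entries in $[0,1]$ is admissible if*

$$g_na_{nj}+g_ja_{jn}\ge0\qquad\text{for all } n,j. \tag{2.1}$$

*The calibration $\bar g$ is the admissible vector with the largest sum of entries. The calibrated average is*

$$\bar v^{k,m}=\Big(\sum_{n=k}^m\frac{\alpha_n}{\bar g_n}\Big)^{-1}\sum_{n=k}^m\frac{\alpha_n}{\bar g_n}\,x^n. \tag{2.2}$$

Condition (2.1) says that the pairs $(x^n,g_ne^n)$ form a monotone set. Systems of this kind for unknown multipliers come from the theory of revealed preference; see Afriat [1] and, for the pairwise form, John [8]. They need not determine the true norms even approximately. We shall use four properties.

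a) *The admissible vectors form a compact convex set. It contains $(\|u^n\|/G)_n$ whenever $G\ge\max_n\|u^n\|$.* This follows from (i).

b) *The calibration dominates every admissible vector entrywise. In particular, it is unique and positive.*

Indeed, by a) there is a positive admissible vector. So each inequality (2.1) either holds for all $g\ge0$ or, after possibly exchanging $n$ and $j$, has the form $g_j\le\lambda g_n$ with $\lambda>0$. Hence the entrywise maximum of two admissible vectors is admissible, and b) follows. After taking logarithms, finding $\bar g$ is a shortest path problem.

A positive admissible $g$ defines a motion $x_g(t)$ along the polygon $x^k,\dots,x^{m+1}$. It traverses the $n$th segment $[x^n,x^{n+1}]$ uniformly in time $\alpha_n/g_n$.

c) *On the $n$th segment, for every $y\in\Omega$,*

$$\langle\dot x_g,x_g-y\rangle\le g_n\big(\alpha-\langle e^n,x^n-y\rangle\big).$$

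To see this, let $z$ lie on the segment. The projection inequality and $\|x^{n+1}-x^n\|\le\alpha_n$ give

$$\begin{aligned}\langle x^{n+1}-x^n,z-y\rangle&\le\langle x^{n+1}-x^n,x^{n+1}-y\rangle\\&\le-\alpha_n\langle e^n,x^{n+1}-y\rangle\le\alpha_n^2-\alpha_n\langle e^n,x^n-y\rangle .\end{aligned}$$

d) *While $x_g(t)$ traverses the $n$th segment and $x_g(t+h)$ the $j$th,*

$$\frac d{dt}\|x_g(t+h)-x_g(t)\|^2\le4\alpha(g_n+g_j).$$

Apply c) to each of the two points, with the other one as $y$. Half of the derivative is then at most $g_n(2\alpha-a_{nj})+g_j(2\alpha-a_{jn})$, and (2.1) gives d).

Property d) is an estimate of the type used in nonlinear semigroup theory [9]. For us its importance is that it holds for *every* positive admissible $g$.

## 3. Convergence Analysis for the Calibrated Averages

The polygon carries two clocks, the true one and the calibrated one. By d), shifts in either clock are almost nonexpansive. The following lemma deduces that the ratio of the clocks varies little at each spatial scale, and uses this to transfer an ergodic estimate from one clock to the other. The summation over scales is in the spirit of Young's integration theory [13].

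**Lemma 3.1.** *Let $0<\gamma\le1/2$, and let $x:[0,S]\to H$ be a path of diameter at most $1$. Let $\Phi:[0,S]\to[0,T]$ be an increasing Lipschitz bijection with $\gamma\le\Phi'\le1$ a.e. and*

$$\|x(s)-x(t)\|\le|\Phi(s)-\Phi(t)|. \tag{3.1}$$

*Put $E(s,t)=\|x(s)-x(t)\|^2-4\gamma^2(\Phi(s)+\Phi(t))$, and assume that*

$$E(s',t')\le E(s,t)\quad\text{if }\ s'-s=t'-t\ge0\ \text{ or }\ \Phi(s')-\Phi(s)=\Phi(t')-\Phi(t)\ge0. \tag{3.2}$$

*Let $\ell,V:[0,S]\to\mathbb R$ be such that $|\ell(s)-\ell(t)|$ and $|V(s)-V(t)|$ are at most $\|x(s)-x(t)\|$, and $\ell\le2\gamma-V'$ a.e. Then*

$$\int_0^S\ell\,d\Phi\le C(1+\gamma T)\log(1/\gamma).$$

*Proof.* Put $L=\log(1/\gamma)$. The *size* of an interval $I$ will mean the diameter of $x(I)$. If $\psi$ has bounded variation on $I=[s,t]$, integration by parts gives

$$\Big|\int_I\psi\,dV\Big|\le\operatorname{size}(I)\,\big(|\psi(s)|+\operatorname{Var}_I\psi\big). \tag{3.3}$$

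We use the scales $r=\gamma,2\gamma,\dots,2^K\gamma$, where $1\le2^K\gamma<2$.

*Step 1: the ratio of the clocks at scale $r$.* Divide $[0,S]$ into

$$n_r\le1+\gamma^2T/r^2$$

blocks, on each of which $\Phi$ increases by at most $r^2/\gamma^2$. Call a closed subinterval $I$ of a block $[a,b]$ *small* if

$$E(s,t)\le r^2-8\gamma^2\Phi(a)\qquad\text{for all } s,t\in I .$$

An interval of size at most $r$ is small, and a small interval has size at most $3r$. Subintervals of small intervals are small. By (3.2), so is a forward shift of a small interval, in the variable $t$ or in the variable $\Phi$, provided it stays in the block.

Let $a^*$ be the least point for which $[a^*,b]$ is small. We call $[a^*,b]$ the *tail* of the block. For $t\in[a,a^*)$ let $[t,t+h(t)]$ be the longest small interval starting at $t$, and put

$$\bar h(t)=\Phi(t+h(t))-\Phi(t).$$

Then $t+h(t)<b$. By (3.1), maximality and the bounds on $\Phi'$,

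$$r\le\bar h\le h\le r^2/\gamma^3 .$$

Both $h$ and $\bar h$ are nondecreasing on $[a,a^*)$. Indeed, suppose that $t<u<a^*$ and that $h(u)<h(t)$ or $\bar h(u)<\bar h(t)$. Then a slight extension of $[u,u+h(u)]$ to the right is a forward shift, in the corresponding variable, of a subinterval of $[t,t+h(t)]$. So it is small, contrary to the definition of $h(u)$.

On $[a,a^*)$ define

$$\psi_r=\bar h/h\in(0,1],\qquad \Lambda_r=\log h+\log\bar h .$$

Set $\psi_r=0$ on $[a^*,b)$ and at $S$. Since $r/\gamma^3\le\gamma^{-4}$, the nondecreasing function $\Lambda_r$ grows by at most $8L$ in each block. Its increments dominate the absolute increments of $\psi_r$ on $[a,a^*)$. Therefore

$$\operatorname{Var}_{[0,S]}\psi_r\le(8L+2)n_r. \tag{3.4}$$

At the largest scale every block is small, so $\psi_{2^K\gamma}=0$.

For $a\le t\le u<a^*$ we have

$$\bar h(u)-\big(h(u)-h(t)\big)\le\Phi(u+h(t))-\Phi(u)\le\bar h(u).$$

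With $\eta=\Lambda_r(u)-\Lambda_r(t)$, this yields

$$\Big|\frac{\Phi(u+h(t))-\Phi(u)}{h(t)}-\psi_r(t)\Big|\le\min\{1,e^\eta-1\}\le2\eta. \tag{3.5}$$

*Step 2: comparison of the scales $r$ and $2r$.* Divide $[0,S]$ into consecutive closed cells of size $7r$, the last one having size at most $7r$. By (3.1) there are finitely many cells.

Call a cell exceptional if it meets a tail of scale $r$ or $2r$. The last cell is exceptional. A tail has size at most $6r$ and so meets at most two cells. Hence there are at most $2(n_r+n_{2r})$ exceptional cells.

Let $[t,t']$ be any other cell. At each of the two scales it lies in the part $[a,a^*)$ of a single block. Let $h_1$ and $h_2$ be the values of $h(t)$ at the scales $r$ and $2r$. The intervals $[t,t+h_1]$ and $[t,t+h_2]$ have size less than $7r$, so they lie in the cell. Consider

$$J=\frac1{h_1h_2}\int_0^{h_1}\!\int_0^{h_2}\Phi'(t+s_1+s_2)\,ds_2\,ds_1 .$$

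This is the mean of $(\Phi(u+h_1)-\Phi(u))/h_1$ over $u\in[t,t+h_2]$. It is also the mean of $(\Phi(u+h_2)-\Phi(u))/h_2$ over $u\in[t,t+h_1]$. Applying (3.5) to both representations, we get

$$|\psi_r(t)-\psi_{2r}(t)|\le2\big(\Lambda_r(t')-\Lambda_r(t)\big)+2\big(\Lambda_{2r}(t')-\Lambda_{2r}(t)\big).$$

The right-hand sides add up to at most $16L(n_r+n_{2r})$. On exceptional cells we use $|\psi_r-\psi_{2r}|\le1$. Summing (3.3) over all cells and using (3.4), we obtain

$$\Big|\int_0^S(\psi_r-\psi_{2r})\,dV\Big|\le CL\Big(r+\frac{\gamma^2T}r\Big).$$

Both terms form geometric progressions over the scales. Since $\psi_{2^K\gamma}=0$, it follows that

$$\Big|\int_0^S\psi_\gamma\,dV\Big|\le CL(1+\gamma T). \tag{3.6}$$

*Step 3: the smallest scale.* In a block $[a,b]$ of scale $\gamma$, set $t_0=a$ and $t_{i+1}=t_i+h(t_i)$ as long as $t_i<a^*$. These points cut the block into finitely many pieces of size at most $3\gamma$.

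For a piece $I$, let $\Phi(I)$ be the increment of $\Phi$ and put $\theta_I=\Phi(I)/|I|$. The oscillation of $\ell$ on $I$ is at most $3\gamma$, so

$$\int_I\ell\,d\Phi\le\theta_I\int_I\ell\,dt+3\gamma\Phi(I)\le-\theta_I\int_IdV+5\gamma\Phi(I).$$

Except for the last piece of each block, $\theta_I$ equals the value of $\psi_\gamma$ at the left end of $I$. Applying (3.3) to $\psi_\gamma-\theta_I$ and summing, we find

$$\int_0^S\ell\,d\Phi\le5\gamma T-\int_0^S\psi_\gamma\,dV+3\gamma\big(n_\gamma+\operatorname{Var}_{[0,S]}\psi_\gamma\big).$$

Now (3.4), (3.6) and $n_\gamma\le1+T$ give the assertion. ■

**Theorem 3.2.** *Assume* (i), *and let $y\in\Omega$, $w\in Ay$. Suppose that $\{x^k,\dots,x^{m+1},y\}$ has diameter at most $D$, and that $w,u^k,\dots,u^m$ have norms at most $G$. If*

$$\max\{\sqrt{\alpha/D},\ D/\sigma\}\le\gamma\le1/2,$$

*then*

$$\langle w,\bar v^{k,m}-y\rangle\le C\,GD\,\gamma\log(1/\gamma). \tag{3.7}$$

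*The same holds if $\bar g$ in* (2.2) *is any admissible vector with $\bar g_n\ge\|u^n\|/G$ for all $n$. In particular, under* (i)–(iii) *the right-hand side of* (3.7) *bounds $\Gamma(\bar v^{k,m})$.*

*Proof.* By scaling, let $G=D=1$, so that $\alpha\le\gamma^2\le\gamma/2$. By a) and b), the calibration satisfies $\bar g_n\ge\|u^n\|$. We use only this inequality and admissibility.

The vector

$$g_n=(1-\gamma)\|u^n\|+\gamma\bar g_n$$

is admissible by a), and $0\le g_n-\|u^n\|\le\gamma$. Let $x=x_g$. Let $\Phi$ be the piecewise linear function with $\Phi(0)=0$ and slope $g_n/\bar g_n\in[\gamma,1]$ during the $n$th segment. Then

$$x\circ\Phi^{-1}=x_{\bar g},\qquad T=\sum_{n=k}^m\alpha_n/\bar g_n\ge\sigma\ge1/\gamma .$$

The motion $x_{\bar g}$ has speed at most $1$, which is (3.1). Property d) for $g$, together with $g_n\le\Phi'$, gives the first case of (3.2). Property d) for $\bar g$, together with $\bar g_n\le1$, gives the second.

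Put

$$\ell(t)=\langle w,x(t)-y\rangle,\qquad V(t)=\tfrac12\|x(t)-y\|^2 .$$

These functions satisfy the increment conditions of Lemma 3.1. On the $n$th segment, monotonicity and c) give

$$\ell\le\langle u^n,x^n-y\rangle+\alpha\le g_n\langle e^n,x^n-y\rangle+\gamma+\alpha\le-V'+\gamma+2\alpha\le2\gamma-V'.$$

The lemma therefore applies, and

$$T\big(\langle w,\bar v^{k,m}-y\rangle-\alpha\big)\le\int\ell\,d\Phi\le C(1+\gamma T)\log(1/\gamma).$$

Dividing by $T\ge1/\gamma$ proves (3.7). ■

The next corollary is the corrected form of Theorem 4.2 of [2] in a Hilbert space. It does not require $\Omega$ to be bounded.

**Corollary 3.3.** *Assume* (i) *and* (1.3), *and let the sequences $\{x^n\}$ and $\{u^n\}$ in* (1.2) *be bounded. Then every weak accumulation point of $\{\bar v^{1,m}\}$ belongs to $M$. If $M$ is a singleton, or if $\sum\alpha_n^2<\infty$, the whole sequence converges weakly to a solution.*

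*Proof.* Fix $y\in\Omega$ and $w\in Ay$, and choose $D$ and $G$ that serve in Theorem 3.2 for all windows. The weight $\alpha_n/\bar g_n$ of a fixed iterate in $\bar v^{1,m}$ is at most $G\alpha_n/\|u^n\|$, whatever $m$ is. The total weight tends to infinity. So the first $k-1$ terms are negligible as $m\to\infty$.

The restriction of the calibration to the window $[k,m]$ is admissible, and Theorem 3.2 applies to it. With $\gamma_k^2=\sup_{n\ge k}\alpha_n/D$ and $k$ large, we get

$$\limsup_{m\to\infty}\langle w,\bar v^{1,m}-y\rangle\le C\,GD\,\gamma_k\log(1/\gamma_k).$$

Letting $k\to\infty$ proves the first assertion. The case of a singleton follows from it.

If $\sum\alpha_n^2<\infty$, the inequality $\|x^{n+1}-z\|^2\le\|x^n-z\|^2+\alpha_n^2$ shows that $\|x^n-z\|$ converges for every $z\in M$. Thus, for two weak accumulation points $z,z'$ of the averages, $\langle x^n,z-z'\rangle$ converges. So does $\langle\bar v^{1,m},z-z'\rangle$, which forces $z=z'$. ■

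## 4. Lower Estimates for Arbitrary Recovery Rules

We need a standard consequence of the Debrunner–Flor extension theorem (see [4, Chapter II]).

(E) *A monotone subset of $H\times H$ whose second components have norms at most $G$ lies in the graph of a maximal monotone operator that is defined on all of $H$ and bounded by $G$.*

**Theorem 4.1.** *Let $D\ge\alpha_1\ge\dots\ge\alpha_m>0$, $\sigma=\sum_{n=1}^m\alpha_n$ and $\dim H\ge m+5$. Let $\Omega$ be a closed half-ball of diameter $D$. There are two maximal monotone operators $A_+$ and $A_-$ on $H$, bounded by $G$, that admit runs of* (1.2) *with the same $x^1,\dots,x^{m+1}$ and $e^1,\dots,e^m$, and whose gaps satisfy*

$$\Gamma_+(x)+\Gamma_-(x)\ge GD\,\max\Big\{\frac1{600}\sqrt{\frac{\alpha_m}D},\ \min\Big(\frac12,\frac D{4\sigma}\Big)\Big\}\qquad\text{for all }x\in\Omega. \tag{4.1}$$

*Proof.* Let $G=D=1$. Take orthonormal vectors $\nu,a,b_+,b_-,f_1,\dots,f_{m+1}$, and assume after a translation that

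$$\Omega=\{x:\ \|x\|\le1/2,\ \langle x,\nu\rangle\ge0\}.$$

Put $s_n=\sum_{j<n}\alpha_j$ and $\alpha_{m+1}=\alpha_m$. We give one construction for each term of the maximum.

*The first term.* Let $p$ and $q$ be the functions of period $8$ given by

$$p(s)=2\operatorname{dist}\big(s,\tfrac{13}2+8\mathbb Z\big)-4,\qquad q(s)=\begin{cases}s,&0\le s\le6,\\24-3s,&6\le s\le8.\end{cases}$$

Then $|p|\le4$, $0\le q\le6$ and $p(s+4)=-p(s)$. The inequality $1+p(s)\ge0$ holds exactly when $s\in[0,5]$ modulo $8$. Writing $q_+(s)=q(s)$ and $q_-(s)=q(s+4)$, we therefore have

$$1\pm p(s)\ge0\quad\Longrightarrow\quad q_\pm\text{ has slope }1\text{ on }[s,s+1]. \tag{4.2}$$

The closed curve $\xi=pa+q_+b_++q_-b_-$ is $5$-Lipschitz. It has norm at most $10$ and diameter at most $12$. Put $r=\sqrt{\alpha_m}/32$ and

$$x^n=r\xi(s_n)+\tfrac14\alpha_nf_n,\qquad d^n=\frac{x^n-x^{n+1}}{\alpha_n}.$$

Then $\|x^n\|^2\le100r^2+1/16<1/4$ and $\|d^n\|^2\le25r^2+1/8<1$. The unit vectors

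$$e^n=d^n+\sqrt{1-\|d^n\|^2}\;\nu$$

satisfy $x^{n+1}=P_\Omega[x^n-\alpha_ne^n]$.

Separating the coordinates along the vectors $f_i$ from those of $\xi$, we find, for $j\ne n$,

$$\langle e^n,x^n-x^j\rangle\ge\frac{\alpha_n}{16}-60r^2\ge0,\qquad \langle e^n,x^n\rangle\ge\frac{\alpha_n}{16}-50r^2\ge0. \tag{4.3}$$

So the pairs $(x^n,g_ne^n)$ form a monotone set for *every* choice of $g_n\in(0,1]$.

Now let

$$y_\pm=\tfrac12b_\pm,\qquad w_\pm=\tfrac1{10}(\pm a-2rb_\pm),$$

and put

$$\ell_\pm(x)=\langle w_\pm,x-y_\pm\rangle=\tfrac1{10}\big(r\pm\langle a,x\rangle-2r\langle b_\pm,x\rangle\big).$$

Since $q\ge0$, we have $\ell_\pm(x^n)\le r(1\pm p(s_n))/10\le r/2$. We claim that there are $g_n^\pm\in(0,1]$ with

$$\ell_\pm(x^n)\le g_n^\pm\langle e^n,x^n-y_\pm\rangle. \tag{4.4}$$

If $1\pm p(s_n)\ge0$, then (4.2), (4.3) and $\alpha_n\le1$ give $\langle e^n,x^n-y_\pm\rangle\ge r/2$, and we take $g_n^\pm=1$. Otherwise $\ell_\pm(x^n)<0$, and every sufficiently small $g_n^\pm>0$ works.

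By (4.3) and (4.4), for each sign the pairs $(x^n,g_n^\pm e^n)$, $1\le n\le m$, together with $(y_\pm,w_\pm)$, form a monotone set. Extend it by (E) to an operator $A_\pm$. Both operators admit the constructed run. For $x\in\Omega$,

$$\Gamma_+(x)+\Gamma_-(x)\ge\ell_+(x)+\ell_-(x)=\frac r5\big(1-\langle b_++b_-,x\rangle\big)\ge\frac r5\Big(1-\frac1{\sqrt2}\Big)\ge\frac{\sqrt{\alpha_m}}{600}.$$

*The second term.* Let $\mu=\min\{1,1/(2\sigma)\}$ and $e=-\mu a+\sqrt{1-\mu^2}\,\nu$. The run with constant direction $e$ from $x^1=-a/2$ is $x^n=(\mu s_n-1/2)a$, and $\langle a,x^n\rangle\le0$ along it.

Take $A_+\equiv e$. Let $A_-$ be an extension, by (E), of the monotone set formed by the pairs $(x^n,e)$ and $(0,\mu a)$. For $x\in\Omega$,

$$\Gamma_+(x)+\Gamma_-(x)\ge\langle e,x-a/2\rangle+\mu\langle a,x\rangle\ge\mu/2 .$$

This proves (4.1). ■

A *recovery rule* is any map that assigns a point of $\Omega$ to the data $x^1,\dots,x^{m+1}$, $e^1,\dots,e^m$. It may depend on $\Omega$, $G$, $D$ and the stepsizes. For given stepsizes, let $\mathcal E_m$ be the infimum over all rules of the worst value of $\Gamma/(GD)$ at the output. The worst case is taken over all problems satisfying (i)–(iii) and all runs of (1.2).

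**Corollary 4.2.** *Let $H$ be infinite-dimensional, $\alpha_n=Dn^{-\theta}$ with $0<\theta<1$, and $\kappa=\min\{\theta/2,1-\theta\}$. There are positive constants $C_1,C_2$, depending only on $\theta$, such that*

$$C_1m^{-\kappa}\le\mathcal E_m\le C_2m^{-\kappa}\log m,\qquad m\ge2. \tag{4.5}$$

*The largest exponent is $\kappa=1/3$, attained only at $\theta=2/3$.*

*Proof.* A rule returns the same point for $A_+$ and $A_-$, so one of the two gaps is at least half of the right-hand side of (4.1). This gives the lower bound. For the upper bound apply Theorem 3.2 with $k=\lceil m/2\rceil$. The finitely many $m$ for which its condition on $\gamma$ fails are covered by $\Gamma\le GD$. ■

**Remark 4.3.** The same theorems apply to a constant stepsize $\alpha\le D$ tuned to $m$. Every such choice gives $\mathcal E_m\ge m^{-1/3}/C$, and $\alpha=Dm^{-2/3}$ attains this up to the logarithm. Since (4.1) bounds a sum of two gaps, the lower estimates also hold in expectation for randomized rules.

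## 5. Chebyshev Centres and the Restarted Method

In this section (i)–(iii) are assumed. By (E) we may replace $A$ by a maximal monotone extension of its restriction to $\Omega$, defined on $H$ and bounded by $G$. This can only increase $\Gamma$.

For a nonempty closed convex $Q\subset\Omega$, write $A_Q=A+N_Q$, where $N_Q$ is the normal cone. The operator $A_Q$ is maximal monotone and has bounded domain. Hence it has a zero, and its resolvents are everywhere defined [4]. By monotonicity,

$$\Gamma(x)\le G\|x-y\|+D\|w\|\qquad\text{for } x\in\Omega,\ w\in A_\Omega y. \tag{5.1}$$

Our second recovery rule is a finite weighted version of Edelstein's asymptotic centre [7]. For the window $[k,m]$ put $s_n=\sum_{j=k}^{n-1}\alpha_j$. The *centre* of the window is the minimizer $c$ over $H$ of

$$F(y)=\max_{k\le n\le m+1}\Big\{\|x^n-y\|^2+\frac{D^2s_n}\sigma\Big\}.$$

It lies in the convex hull of $x^k,\dots,x^{m+1}$, since projecting onto that hull does not increase $F$. By strong convexity, $F(y)\ge F(c)+\|y-c\|^2$.

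**Lemma 5.1.** *Let $\beta=D^2/(2\sigma)+3\alpha/2$. For every $\lambda>0$, the point $y=(I+\lambda A_\Omega)^{-1}c$ satisfies $\|c-y\|^2\le\lambda G\beta$. Consequently $\Gamma(c)\le2G\sqrt{D\beta}$.*

*Proof.* Put $w=(c-y)/\lambda\in A_\Omega y$. Comparison with an element of $Ac$ gives $\|w\|\le G$.

In the maximum defining $F(y)$, the first term is at most $D^2$ and the last is at least $D^2$. So the maximum is attained at some index $n+1>k$, and

$$0\le\|x^{n+1}-y\|^2-\|x^n-y\|^2+\frac{D^2\alpha_n}\sigma\le\alpha_n\Big(\alpha+\frac{D^2}\sigma-2\langle e^n,x^n-y\rangle\Big).$$

It follows that

$$\langle w,x^{n+1}-y\rangle\le\langle u^n,x^n-y\rangle+G\alpha\le G\beta .$$

Evaluating the term with index $n+1$ at $c$, we obtain

$$F(c)\ge F(y)-2\lambda\langle w,x^{n+1}-y\rangle+\|c-y\|^2\ge F(c)+2\|c-y\|^2-2\lambda G\beta .$$

This is the first assertion. The second follows from (5.1) with $\lambda=D/G$. ■

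**Corollary 5.2.** *For $0<\theta\le1/2$ the logarithm in* (4.5) *can be omitted. In particular, in infinite dimension the stepsizes $\alpha_n=D/\sqrt n$ give $\mathcal E_m\asymp m^{-1/4}$.*

*Proof.* For $k=\lceil m/2\rceil$ and $\theta\le1/2$ we have $\beta\le CDm^{-\theta}$. Apply Lemma 5.1. ■

We finally show that the loss in the exponent is caused by the iteration (1.2) and can be avoided with the same information. The scheme follows the pattern of recursive regularization [3, 6]. A regularizing term cannot be added to an operator whose norm is unknown, so we use the curvature of a ball instead. The acceleration of projection methods by curved constraints and nonvanishing gradients goes back to Levitin and Polyak [10].

Given $0<\varepsilon\le1/2$, put

$$K=\lceil\log_2(2/\varepsilon)\rceil,\qquad \tau=\varepsilon/1000,\qquad k=\lceil32K/\tau^2\rceil,\qquad \rho_i=2^{-i}D .$$

Choose $c_0\in\Omega$. For $i=0,\dots,K-1$, run (1.2) from $c_i$ on the set

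$$Q_i=\{x\in\Omega:\ \|x-c_i\|\le\rho_i\},$$

with stepsizes

$$\alpha_n=\frac{2\rho_i}{\tau(n+1)},\qquad 1\le n\le2k-1 .$$

Let $c_{i+1}$ be the centre of the window $[k,2k-1]$, computed with $2\rho_i$ in place of $D$.

**Theorem 5.3.** *Under* (i)–(iii), *this method uses at most $C\varepsilon^{-2}\log^2(1/\varepsilon)$ directions and no norms of $A$, and $\Gamma(c_K)\le\varepsilon GD$.*

*Proof.* The count is immediate. Let $G=1$, and define $Q_K$ by the same formula as the other sets.

Since $c_i\in\Omega$, the normal cone of $Q_i$ is the sum of those of $\Omega$ and of the ball. So every element of $A_{Q_i}z$ has the form

$$\zeta+\mu\,(z-c_i)/\rho_i,\qquad \zeta\in A_\Omega z,\quad \mu\ge0,\quad \mu=0\text{ unless }\|z-c_i\|=\rho_i. \tag{5.2}$$

Choose a zero $y_i$ of $A_{Q_i}$, with multiplier $\mu_i$ in (5.2). Then $A_\Omega y_i$ contains a vector of norm $\mu_i$. As $Q_0=\Omega$, we may take $\mu_0=0$.

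For $\|z-c_i\|=\rho_i$ and any $x$ we have

$$2\langle z-c_i,z-x\rangle=\|z-x\|^2+\rho_i^2-\|x-c_i\|^2. \tag{5.3}$$

Together with monotonicity this gives, for all $x\in\Omega$ and $\zeta\in A_\Omega x$,

$$\langle\zeta,x-y_i\rangle\ge\frac{\mu_i}{2\rho_i}\big(\|x-y_i\|^2+\rho_i^2-\|x-c_i\|^2\big). \tag{5.4}$$

By the inequality between the arithmetic and geometric means, (5.4) implies

$$\mu_i\le\frac{\|\zeta\|}{\sqrt{1-\vartheta^2}}\qquad\text{if }\zeta\in A_\Omega x,\ \ \|x-c_i\|\le\vartheta\rho_i,\ \ \vartheta<1. \tag{5.5}$$

We now estimate $\mu_{i+1}$, writing $\rho=\rho_i$.

Suppose first that $\mu_i\ge\tau$. By (5.4) and $\|u^n\|\le1$, the numbers $\delta_n=\|x^n-y_i\|^2$ satisfy $\langle e^n,x^n-y_i\rangle\ge\tau\delta_n/(2\rho)$. Hence

$$\delta_{n+1}\le\frac{n-1}{n+1}\,\delta_n+\frac{4\rho^2}{\tau^2(n+1)^2}.$$

Multiplying by $n(n+1)$ and summing, we get $\delta_n\le4\rho^2/(\tau^2n)$ for $n\ge2$. The centre lies in the convex hull of $x^k,\dots,x^{2k}$, so

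$$\|c_{i+1}-y_i\|^2\le\rho_{i+1}^2/(2K).$$

By (5.5), $\mu_{i+1}\le\mu_i\,(1-1/(2K))^{-1/2}$.

Suppose next that $\mu_i<\tau$. On the window, $\sigma\ge\rho/\tau$ and $\alpha\le\rho\tau/16$. Thus Lemma 5.1 applies on $Q_i$ with $\beta\le3\rho\tau$. Taking $\lambda=\rho/(108\tau)$, we find $z\in Q_i$ and $w\in A_{Q_i}z$ with

$$\|z-c_{i+1}\|\le\rho/6,\qquad \|w\|\le18\tau .$$

If $\|z-y_i\|\le\rho/6$, then (5.5) at the point $y_i$, with $\vartheta=2/3$, gives $\mu_{i+1}\le2\tau$.

Otherwise write $w$ in the form (5.2). By (5.4), $\langle\zeta,z-y_i\rangle\ge0$. Therefore (5.3) yields

$$18\tau\|z-y_i\|\ge\langle w,z-y_i\rangle\ge\frac\mu{2\rho}\|z-y_i\|^2 .$$

So $\mu\le216\tau$ and $\|\zeta\|\le234\tau$. Now (5.5) at the point $z$, with $\vartheta=1/3$, gives $\mu_{i+1}\le250\tau$.

Combining the cases, we obtain

$$\mu_K\le250\tau\Big(1-\frac1{2K}\Big)^{-K/2}\le250\sqrt2\,\tau<\frac\varepsilon2 .$$

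Finally, (5.1) gives $\Gamma(c_K)\le\rho_K+D\mu_K\le\varepsilon D$. ■

We end with the limits of these results.

**Remark 5.4.** We do not know whether the logarithm in (4.5) is needed for $\theta>1/2$. The optimality of the exponent $1/3$ has been proved only among the power and constant stepsizes above. For irregular schedules the bounds of Theorems 3.2 and 4.1 need not match. The lower bound uses a dimension that grows with $m$.

**Remark 5.5.** Property d) uses the Hilbert structure. Whether calibrated averages also converge for the generalized projection method of [2] in Banach spaces remains open.
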